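# Convergence and Divergence of Tokens in Self-Attention Are Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A central goal in the theory of self-attention dynamics is to read from the weights whether tokens converge to zero or diverge to infinity. We prove that no algorithm can do this. From any counter machine we compute a multi-head attention layer with constant rational weights. If the machine never halts, every input of every length converges to zero. If it halts, then for every length $L\ge2$ all tokens diverge on a nonempty open set of inputs. For a single head, we give one fixed pair of rational matrices for which the fate of a given input is undecidable, for every $L\ge3$ and at every temperature. For two tokens and a stable value matrix, the same question is equivalent to the continuous Skolem problem. Rotary positional encoding makes it undecidable already for two tokens. With layer normalization, the formation of a single cluster is undecidable. None of these constructions uses a feed-forward network, a mask or depth-dependent weights.

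## 1 Introduction

In the limit of infinite depth, the tokens of a Transformer form a system of interacting particles [2, 3]. Their long-time behavior is understood for special weights, usually under symmetry or definiteness assumptions. Pham et al. [1] gave sufficient conditions for all tokens to converge to zero or to diverge, and reported that convergence harms performance. Their simulations suggested that the definiteness of two matrices separates the two regimes. The analogous classification problem on the sphere is posed in [4].

For general weights, recent work finds oscillations and numerical evidence of chaos [4, 5]. This leaves open whether a finer criterion could still separate convergence from divergence. We show that no computable criterion does. Related works are discussed in Appendix A.

### 1.1 Our Contribution

1. We prove that *the convergence scenario cannot be decided from the weights* of a multi-head layer, even under the promise that the only alternative is divergence on open sets of inputs (Theorem 3.1).
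2. For the single-head model of [1, 2], we construct *one fixed head for which the fate of three or more tokens is undecidable* (Theorem 3.3). For a stable value matrix, we identify the two-token problem with a classical open problem (Proposition 3.4).
3. We show that *rotary encoding gives undecidability with two tokens* (Theorem 4.2), and that *clustering on the sphere is undecidable* (Theorem 4.3).

**Organization.** Section 2 fixes the model and the results we quote. Section 3 states the main theorems. Section 4 treats positional encoding and normalization. Proofs are in Appendices B–D.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $x_\pm=\max(\pm x,0)$, and $z^*$ for the conjugate transpose. A matrix is *stable* if all its eigenvalues have negative real part. Auxiliary symbols are local to each proof.

## 2 Background: Attention Dynamics and Undecidability

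### 2.1 Self-Attention Dynamics

A *layer* is a finite list of *heads* $(W_h,V_h)$, each a pair of $D\times D$ matrices. Here $W_h$ is the product of the query matrix and the transposed key matrix. The tokens $x_1,\dots,x_L\in\mathbb R^D$ evolve by

$$
\dot x_l=\sum_h V_h^\top\sum_{i=1}^L\frac{e^{x_l^\top W_hx_i}}{\sum_{j=1}^Le^{x_l^\top W_hx_j}}\,x_i. \tag{1}
$$

With one head, this is the system of [1, 2]. The right side is smooth and grows at most linearly, so solutions are unique and global.

An input $(x_l(0))_l$ *converges* if $x_l(t)\to0$ for all $l$. It *diverges* if $\|x_l(t)\|\to\infty$ for all $l$. A layer is in the *convergence scenario* if every input of every length converges.

### 2.2 Classical Results

**Minsky [6].** It is undecidable whether a two-counter machine halts when started with empty counters.

**Davis–Putnam–Robinson–Matiyasevich [7].** There is an integer polynomial $p$ such that the $a$-th Turing machine halts if and only if $p(a,n_2,\dots,n_k)=0$ has an integer solution. We denote the set of these $a$ by $\mathcal H$.

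**Weyl [8].** Let $f_1,\dots,f_r$ be real polynomials such that every nontrivial integer combination of them has an irrational nonconstant coefficient. Then $(f_1(n),\dots,f_r(n))_{n\ge1}$ is equidistributed modulo one.

## 3 Undecidability of Token Dynamics in Self-Attention

### 3.1 The Convergence Scenario

**Theorem 3.1 (No Criterion on the Weights).** *From a two-counter machine one can compute a layer with rational matrices of rank at most one, with the following properties.*

*(a) If the machine does not halt, the layer is in the convergence scenario.*

*(b) If the machine halts, then for every $L\ge2$ there is a nonempty open set of inputs that diverge.*

*Hence the convergence scenario is undecidable. It remains so if $L\ge2$ is fixed, or if "every input" is replaced by "almost every input".*

In our layer, all coordinates but one converge to zero for every input. As they shrink, their regression coefficients across the tokens follow a quadratic differential equation that runs the machine. The last coordinate is damped, but the damping fades at large amplitude. Each completed run multiplies this coordinate by a factor greater than one and restarts the machine. The main task is to show that no input, of any length, can produce this effect without a halting computation. The proof is in Appendix B.

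**Corollary 3.2 (No Complete Certificates).** *The rational layers in the convergence scenario do not form a recursively enumerable set.*

Otherwise the non-halting machines would be recursively enumerable. Thus every sound family of mechanically checkable certificates misses some layer in the convergence scenario. This applies to spectral conditions, matrix inequalities, verifiable Lyapunov functions and formal proofs.

### 3.2 A Single Head

**Theorem 3.3 (One Head, Three Tokens).** *There is a single head $(W,V)$ with rational entries and the following property. From $a\in\mathbb N$ and $L\ge3$ one can compute an input of length $L$ that converges if $a\in\mathcal H$ and diverges if $a\notin\mathcal H$. The input has algebraic coordinates, and rational coordinates when $L=3$.*

*The conclusion persists when $W$ is multiplied by any positive number. The matrix $V$ can be chosen arbitrarily close to $-I$. It can instead be chosen arbitrarily close to $I$, with the two outcomes exchanged.*

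We place the tokens on a regular polygon. They then follow the linear flow of $V^\top$ in a *complex* time $\tau$, and attention steers $\tau$ through the plane. We design walls in this plane so that every wall has a hole exactly when a Diophantine equation has no solution. The proof is in Appendix C.

### 3.3 Two Tokens

The *continuous Skolem problem* asks, for a rational matrix $R$ and rational vectors $b,c$, whether $c^\top e^{sR}b=0$ for some $s\ge0$. Its decidability is a long-standing open question [9, 10].

**Proposition 3.4 (Two Tokens).** *Consider one head with $V$ stable. Let $L=2$ and $y_0=x_1(0)-x_2(0)\ne0$. The input converges if and only if*
$$q(s):=(e^{sV^\top}y_0)^\top W\,e^{sV^\top}y_0>0\quad\text{for all }s\ge0.$$
*For rational data, deciding this is Turing equivalent to the continuous Skolem problem.*

For stable $V$, the bound $L\ge3$ in Theorem 3.3 is therefore optimal unless the continuous Skolem problem is undecidable.

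## 4 Effects of Positional Encoding and Normalization

### 4.1 Absolute Positional Encoding

**Remark 4.1.** Absolute encoding replaces $x_l$ by $x_l+p_l$ on the right side of (1). As noted in [1], this is a translation. The results of Section 3 therefore carry over, with limit $-p_l$ in place of zero. If the inputs of Theorem 3.3 are used as learned encodings, the fate of the zero input is undecidable from the parameters of a single head.

### 4.2 Rotary Positional Encoding

Following [1], rotary encoding replaces the score $x_l^\top Wx_i$ by $x_l^\top W_{li}x_i$, where
$$W_{li}=W+\overline Q\,\mathcal R_{i-l}\,\overline K^\top.$$
The matrix $\mathcal R_m$ rotates the $j$-th coordinate plane by the angle $m\theta_j$, with $\theta_j=10000^{-2(j-1)/D}$.

**Theorem 4.2 (Rotary Encoding).** *There is a single rotary head with computable weights and stable $V$ with the following property. From $a$ one can compute a rational input of length two that converges if $a\in\mathcal H$ and diverges otherwise.*

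### 4.3 Layer Normalization

In the normalized model of [3], tokens lie on the unit sphere and the right side of (1) is projected onto the tangent space.

**Theorem 4.3 (Clustering).** *There is a single rational head with the following property in the normalized model, at every temperature. From $a$ and $L\ge3$ one can compute an algebraic input whose tokens converge to a common point if $a\in\mathcal H$. Otherwise $\langle x_l(t),x_j(t)\rangle\to\cos(2\pi(l-j)/L)$ for all $l,j$.*

Both theorems are proved in Appendix D.

## 5 Conclusion

Sufficient conditions such as those of [1, 2] cannot be completed to an effective classification of multi-head attention. Even one head has trajectories whose fate cannot be decided.

These are worst-case results about infinite depth and exact arithmetic, and they make no claim about trained weights. In Theorem 3.1, the dimension and the number of heads depend on the machine. In Theorems 3.3, 4.2 and 4.3 the head is fixed, but the inputs are symmetric and so not generic. We do not know whether the convergence scenario is decidable from the weights of a single head.

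## A Related Works

**Token Dynamics.** Convergence and clustering under structural assumptions are proved in [1, 2, 3]. Closed covariance equations for Gaussian data appear in [11], and our small-amplitude expansion is related to them. Non-gradient behavior is studied in [4, 5], and rotary encoding on the sphere in [12].

**Transformers as Computers.** The universality results [13, 14] concern discrete architectures with feed-forward networks, where memory is supplied by additional tokens. Here only attention is present, and the number of tokens can be fixed.

**Undecidable Stability.** Stability is undecidable for saturated linear systems [15]. It was recently proved undecidable for polynomial vector fields [16, 17]. These results do not apply to (1), and approximating a vector field need not preserve its stability. Theorem 3.1 must also control all lengths $L$ with the same weights. We do not use [15, 16, 17].

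We borrow two ideas. The two-phase clock with error correction in Appendix B.1 comes from [18, 19]. Testing integrality with sines, with an extra unknown standing for $\pi$, comes from [20, 21] and is used in Appendix C.1.

## B Proof of Theorem 3.1

### B.1 A Quadratic System That Runs the Machine

Let $B$ be a vector field on $\mathbb R^n$. A $C^1$ curve $w:[0,T)\to\mathbb R^n$, with $T\le\infty$, is a *$(\kappa,c)$-solution* if
$$\|w'(\tau)-B(w(\tau))\|\le ce^{-\kappa\tau}.$$

**Lemma B.1.** *From a two-counter machine one can compute an integer $\kappa\ge2$ and a rational polynomial field $B$ of degree at most two on some $\mathbb R^n$, such that:*

*(a) If the machine does not halt, then $\int_0^T(w_n)_+\,d\tau<\infty$ for every $c$ and every $(\kappa,c)$-solution.*

*(b) If it halts, there are $w^*$ and $c_0,C_0>0$ such that every $(\kappa,c_0)$-solution with $\|w(0)-w^*\|\le c_0$ satisfies $\|w\|\le C_0$ and*
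$$\int_{\tau_1}^{\tau_2}w_n\,d\tau\ge c_0(\tau_2-\tau_1)-C_0\qquad(\tau_1\le\tau_2).$$

*Proof.* **Step 1: normal form.** Add a third counter that increases by one at every step. If the original machine halts, the new machine empties counters 1 and 2, still increasing counter 3. It then counts counter 3 down to zero and restarts.

Number the states $0,\dots,Q-1$, with $Q\ge2$ and initial state $0$. A configuration is $k=(k_0,k_1,k_2,k_3)$, where $k_0$ is the state. If $k^+$ is its successor, then $k^+-k$ depends only on $k_0$ and on which counters vanish.

Let $k^0=0,k^1,k^2,\dots$ be the run. If the original machine does not halt, then $k^m_3=m$. Otherwise the run is periodic, and counter 3 takes each value at most twice per period.

**Step 2: a robust flow.** Let $p=(\theta,u,d)\in\mathbb R\times\mathbb R^4\times\mathbb R^4$, with $u=(u_0,\dots,u_3)$. Given *offsets* $r\in\mathbb R^{12}$, put
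$$\zeta_\nu=r_\nu e^{ip_\nu}\quad(1\le\nu\le9),\qquad \chi_j=r_{9+j}e^{-u_j}\quad(1\le j\le3). \tag{2}$$
The *features* of $(\zeta,\chi)$ are $f=(\zeta,\hat\sigma)\in\mathbb C^{12}$, where $\hat\sigma_j=(1-i\chi_j)^{-1}$. For $r$ near $\mathbf 1$, the map $(p,r)\mapsto f(p,r)$ is globally Lipschitz.

Set $h=\pi/(4Q)$. The features $f(p,\mathbf 1)$ determine $p$ modulo $2\pi$. If $\|u-hk\|_\infty\le h/4$, they also determine $u-hk$, the state $k_0$, and which counters vanish, with a positive margin between the cases. By piecewise linear interpolation, we can therefore construct a bounded Lipschitz computable map $X:\mathbb C^{12}\to\mathbb R^9$ for which $p'=X(f(p,\mathbf 1))$ reads
$$\theta'=1,\qquad d'=N_0(\sin\theta)_+(J(u)-d),\qquad u'=\tfrac12(\sin\theta)_-\,d$$
on $\|d\|_\infty\le3$. Here $\|J\|_\infty\le1$, and $J(u)=hk^+-u$ when $\|u-hk\|_\infty\le h/4$. The constant $N_0$ satisfies $4e^{-2N_0}\le h/16$.

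Start at $\theta=0$ with $\|u-hk\|_\infty\le h/4$ and $\|d\|_\infty\le3$. The first half turn fixes $u$ and brings $d$ within $h/16$ of $J(u)$. The second half turn adds $d$ to $u$, so that $\|u-hk^+\|_\infty\le h/16$. Grönwall's inequality on one turn and induction give a computable $\delta\in(0,1/2)$ with the following property.

> **(R)** Suppose $\|p'-X(f(p,\mathbf 1))\|\le\delta$, and initially $|\theta|<\delta$, $\|u\|_\infty<h/4$, $\|d\|_\infty<3$. Then $\|u-hk^m\|_\infty\le2$ whenever $\theta\in[2\pi m,2\pi(m+1)]$. For $m\ge1$ and $|\theta-2\pi m|\le\delta$, we have $\|u-hk^m\|_\infty\le h/8$ and $\|d\|_\infty\le2$.

Choose $\delta'\in(0,1/100)$ so that offsets with $\|r-\mathbf 1\|\le2\delta'$ change $X(f)$ by at most $\delta/4$. Define two sets of points (2):

- $\mathcal Z$ is the open set where $p$ is as in the initial condition of (R) and $\|r-\mathbf 1\|<\delta'$.
- $\mathcal Z'\subset\mathcal Z$ is the compact set where $|\theta|\le\delta/2$, $\|u\|_\infty\le h/8$, $\|d\|_\infty\le2$ and $\|r-\mathbf 1\|\le\delta'/2$.

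Fix a computable Lipschitz function $b:\mathbb C^{12}\to[0,1]$ with $b(f)=1$ on $\mathcal Z'$ and $b(f)=0$ off $\mathcal Z$.

If the run is periodic, Step 1 and (R) bound the integral of $2e^{-u_3}$ over one period by a geometric series. Call this bound $C_1$. It is computable from $h$ and *does not depend on the period*. Choose $M$ with $M\delta/8\ge2C_1+1$.

**Step 3: the field $B$.** On the set $\{\|\zeta\|\le7,\ |\sigma_j|\le1\}$, compute rational polynomials $\Gamma,P$ in the real and imaginary parts of $(\zeta,\sigma)$ such that
$$\|\Gamma-X\|\le\delta/4,\qquad |P-(Mb-1)|\le1/8.$$
Let $\|P\|_1$ be the sum of the absolute values of the coefficients of $P$. Choose $\ell$ such that $(4/5)^{2\ell}\le1/8$ and
$$(x/5)^{2\ell}\ge1+\|P\|_1x^{\deg P}\qquad\text{for }x\ge6.$$

Let $N\ge2$ be an integer to be fixed in Step 4. Write each monomial of degree between $2$ and $\max(\deg\Gamma,\deg P)$ as a coordinate times a monomial of lower degree. Give it a variable $a$ obeying $a'=N(\Pi-a)$, where $\Pi$ is the product of the variables representing these two factors. Add variables $a_1,\dots,a_\ell$ obeying
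$$a_1'=N(\|\zeta\|^2/25-a_1),\qquad a_{j+1}'=N(a_1a_j-a_{j+1}).$$

Let $\gamma$ be $\Gamma$, and let $\beta$ be $P-a_\ell$, with each monomial replaced by its variable. Both are affine functions of the variables. The remaining equations are
$$\zeta_\nu'=i\gamma_\nu\zeta_\nu,\qquad \chi_j'=-\gamma_{u_j}\chi_j,\qquad \sigma_j'=N\bigl(1-(1-i\chi_j)\sigma_j\bigr),\qquad g'=\mu\beta-g.$$
Here $\gamma_{u_j}$ is the component of $\gamma$ belonging to $u_j$, and $\mu=1-\operatorname{Re}\sigma_3$. These equations define the quadratic field $B$, with last coordinate $w_n=g$. Take an integer $\kappa>\sup\|X\|+2$.

**Step 4: arbitrary $(\kappa,c)$-solutions.** We have $\|\zeta\|'=O(e^{-\kappa\tau})$. Up to errors $O(e^{-\kappa\tau})$, we also have
$$|\sigma_j|'\le N(1-|\sigma_j|),\qquad |1-\sigma_3|'\le N(|\chi_3|-|1-\sigma_3|).$$
Hence $\zeta$ and $\sigma$ are bounded. By induction, so are all the variables $a$, and then $g$. Moreover,
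$$\mu\ge-O(e^{-\tau}),\qquad \int_{\tau_1}^{\tau_2}|\mu|\le\int_{\tau_1}^{\tau_2}|\chi_3|+O(1). \tag{3}$$
Boundedness of $g$ proves (a) when $T<\infty$.

Let $T=\infty$ and $x=\lim\|\zeta\|$. Then $a_\ell\to(x/5)^{2\ell}$. The variable of a monomial of degree $j$ has $\limsup|a|\le\max(1,x)^j$. If $x\ge6$, it follows that $\beta<0$ at all large times.

Suppose $x<6$. At large times, $\gamma$ is bounded by a computable constant independent of $N$ and of the solution. So is $f'$, because $|\hat\sigma_j'|=|\chi_j'|/(1+\chi_j^2)$. The right side of the equation for $\sigma_j$ equals $-N(1-i\chi_j)(\sigma_j-\hat\sigma_j)$, so eventually $|\sigma_j-\hat\sigma_j|=O(1/N)$. By induction, each variable $a$ is eventually within $O(1/N)$ of the value at $f$ of the polynomial it represents. The implied constants are again computable and independent of the solution.

We can therefore fix $N$ so that, at all large times, $|\sigma_j-\hat\sigma_j|\le1/8$ and
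$$\|\gamma-X(f)\|\le\delta/2,\qquad \beta\le Mb(f)-\tfrac12,\qquad \beta\ge Mb(f)-2\ \text{ if }\|\zeta\|\le4. \tag{4}$$

**Step 5: proof of (a).** If $\beta\le0$ at all large times, then $\mu\beta\le O(e^{-\tau})$ by (3). Hence $g_+$ is integrable.

Otherwise $x<6$, and (4) gives arbitrarily large times $\tau_0$ at which $(\zeta,\chi)\in\mathcal Z$. Use the coordinates (2) from such a time on. The exact field preserves the offsets and gives $p'=\gamma$. As long as $\|r-\mathbf 1\|\le2\delta'$, we have
$$p'=\gamma+O(e^{-\kappa\tau}),\qquad 1/\chi_j=O(e^{(\kappa-1)(\tau-\tau_0)}),$$
and therefore
$$\|r'\|=O(e^{-\kappa\tau_0}e^{-(\tau-\tau_0)}).$$
For large $\tau_0$, the offsets thus stay in this range forever, and (R) applies. The machine does not halt, so $u_3$ grows linearly and $\chi_3$ is integrable. By (3), $\mu$ is integrable, and hence so is $g$.

**Step 6: proof of (b).** Let $w^*$ have $\zeta_\nu=\chi_j=1$, $\sigma=\hat\sigma$, $g=0$, and all variables $a$ equal to the values they represent. For small $c_0$, the estimates of Steps 4 and 5 hold from time zero, with $\|r-\mathbf 1\|\le\delta'/2$. Thus (R) applies and $w$ is bounded.

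In each period, the solution spends time at least $\delta/2$ in $\mathcal Z'$. There $\mu\ge1/4$ and $\beta+2\ge M$. At all times $\beta+2\ge0$. Write $\mu\beta=\mu(\beta+2)-2\mu$. By (3), its integral over an interval containing exactly $m$ full periods is at least
$$m(M\delta/8-2C_1)-O(1)\ge m-O(1).$$
Finally, $\int g=\int\mu\beta+O(1)$. Decreasing $c_0$ if necessary gives (b). ∎

### B.2 The Attention Layer

For $q\in\mathbb R$ and $\mathbf k,\mathbf u\in\mathbb R^L$, put
$$\mathsf m(q;\mathbf k,\mathbf u)=\sum_i\pi_iu_i,\qquad \pi_i=\frac{e^{qk_i}}{\sum_je^{qk_j}}.$$
Then
$$\partial_q\mathsf m=\tfrac12\sum_{i,j}\pi_i\pi_j(k_i-k_j)(u_i-u_j). \tag{5}$$
Suppose $q$ is a linear form of token $l$, and $\mathbf k,\mathbf u$ list the values of two linear forms on all tokens. Then $\mathsf m$ times a fixed vector is the output of one head whose matrices have rank at most one. The choice $q=0$ gives the mean $\bar u$.

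Write a token as $(y_l,z_l)$, with $y_l=(s_l,v_l)\in\mathbb R\times\mathbb R^n$ and $z_l\in\mathbb R$. Let $b$ range over the vectors $e_j$ and $e_j+e_k$ ($j<k$), where $e_0,\dots,e_n$ is the standard basis of $\mathbb R^{n+1}$. The squares of these linear forms span all quadratic forms. Hence there are rational vectors $A_b\in\{0\}\times\mathbb R^n$ with
$$\sum_b\bigl(b\cdot(1,w)\bigr)^2A_b=(0,B(w)+\kappa w). \tag{6}$$

Let $\mathbf k_b=(b\cdot y_i)_i$, and define
$$\phi_b(q)=\tfrac12\bigl[\mathsf m(q;\mathbf k_b,\mathbf k_b)-\mathsf m(-q;\mathbf k_b,\mathbf k_b)\bigr].$$
By (5), $\phi_b$ is odd and nondecreasing, and it is strictly increasing if $\mathbf k_b$ is nonconstant. We apply it to vectors coordinatewise.

Fix an integer $\lambda\ge\max(4\kappa+4,\ 2\max_b\|A_b\|_1)$. Our layer is
$$\dot y_l=-\bar y+\sum_b\bigl[\phi_b(s_l)A_b-\lambda\phi_b(y_l)\bigr]-\kappa\bigl(0,\phi_{e_0}(v_l)\bigr), \tag{7}$$
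$$\dot z_l=\bigl[\mathsf m(v_{l,n};\mathbf s,\mathbf z)-\bar z\bigr]-\bar z-\Delta_l(\mathbf z), \tag{8}$$
where
$$\Delta_l(\mathbf z)=\mathsf m(2z_l;\mathbf z,\mathbf z)-\mathsf m(z_l;\mathbf z,\mathbf z).$$
This system has the form (1), with rational weights that do not depend on $L$.

**Lemma B.2.** *For every input, $E=\frac1L\sum_l\|y_l\|^2$ is nonincreasing and tends to zero.*

*Proof.* Oddness and monotonicity give
$$|\phi_b(s_l)A_b\cdot y_l|\le\|A_b\|_1\|y_l\|_\infty\phi_b(\|y_l\|_\infty)\le\|A_b\|_1\,y_l\cdot\phi_b(y_l).$$
Therefore
$$\dot E\le-2\|\bar y\|^2-\frac\lambda L\sum_{b,l}y_l\cdot\phi_b(y_l). \tag{9}$$
The right side is continuous, and it is negative unless all $y_l$ vanish. So $E$ is a strict Lyapunov function for the closed system (7). ∎

In the rest of Appendix B, $\mathbb R^L$ carries the inner product $\langle\mathbf a,\mathbf b\rangle=\frac1L\sum_la_lb_l$, and a tilde denotes subtraction of the mean. Implied constants may depend on $L$ and on the layer.

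All the $s_l$ solve the same time-dependent scalar equation. So $\mathbf s$ is either always a constant vector or never one. In the second case, let $\mathbf v_k=(v_{l,k})_l$ and define
$$\rho=\|\tilde{\mathbf s}\|,\qquad \mathbf e=\tilde{\mathbf s}/\rho,\qquad \mathbf u_k=\tilde{\mathbf v}_k/\rho=w_k\mathbf e+\mathbf u_k^\perp,\qquad \tau(t)=\int_0^t\rho^2,$$
with $\mathbf u_k^\perp\perp\mathbf e$. Thus $w_k$ is the regression coefficient of $\mathbf v_k$ on $\mathbf s$.

**Lemma B.3.** *Suppose $\mathbf s$ is nonconstant and $E(0)$ is small enough, depending on $L$ and the layer. Then $w$, as a function of $\tau$, is a $(\kappa,c)$-solution for some $c$. There is an integrable function $\varepsilon(t)\ge0$ such that $\|\dot{\mathbf e}\|=O(\varepsilon)$ and*
$$\dot{\mathbf z}=\rho^2w_n\langle\mathbf e,\mathbf z\rangle\mathbf e-\bar z\mathbf 1-\Delta(\mathbf z)+O(\varepsilon\|\mathbf z\|). \tag{10}$$
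*Both $c$ and $\int\varepsilon\,dt$ tend to zero when $E(0)$ and $\mathbf u^\perp(0)$ tend to zero with $w(0)$ bounded.*

*Proof.* Let $\nu_b=\|\tilde{\mathbf k}_b\|^2$, $S=\sum_b\nu_b$ and $\varsigma(t)=\int_0^tS$. Since $\rho^2=\nu_{e_0}$, we have $\tau\le\varsigma$.

For $|q|\le\max_l\|y_l\|$, the softmax weights are $(1+O(E))/L$. By (5),
$$\phi_b'(q)=\nu_b(1+O(E)).$$
Inequality (9) now gives $\dot E\le-\lambda SE/2$. Hence
$$E\le E(0)e^{-\lambda\varsigma/2},\qquad \int ES\,dt\le2E(0)/\lambda.$$

Averaging (7) gives $\dot{\bar y}=-\bar y+O(S\|\bar y\|+ES)$. Since $S=O(E)$ is small, $\int\|\bar y\|\,dt=O(\sqrt{E(0)})$. Centering (7) gives
$$\dot{\tilde{\mathbf s}}=-\lambda S\tilde{\mathbf s}+O(ES\rho),$$
$$\dot{\tilde{\mathbf v}}_k=-(\lambda S+\kappa\rho^2)\tilde{\mathbf v}_k+\sum_bA_{b,k}\nu_b\,\tilde{\mathbf s}+O\bigl(ES(\rho+\|\tilde{\mathbf v}_k\|)\bigr).$$

Put $R^2=1+\sum_k\|\mathbf u_k\|^2$, so that $S=O(\rho^2R^2)$. Division by $\rho$ cancels the terms in $\lambda S$:
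$$\dot{\mathbf e}=O(ES),\qquad \dot{\mathbf u}_k=\sum_bA_{b,k}\nu_b\,\mathbf e-\kappa\rho^2\mathbf u_k+O(ESR).$$
Thus $\dot R\le O(S+ESR)$, which gives $R=O(R(0)(1+\varsigma))$. By the choice of $\lambda$,
$$ER^3=O\bigl(E(0)R(0)^3e^{-(\kappa+1)\tau}\bigr).$$

We have $\nu_b/\rho^2=(b\cdot(1,w))^2+O(\|\mathbf u^\perp\|^2)$. Using (6) and changing time, we obtain
$$\frac{d\mathbf u^\perp}{d\tau}=-\kappa\mathbf u^\perp+O(ER^3),\qquad \frac{dw}{d\tau}=B(w)+O(\|\mathbf u^\perp\|^2+ER^3).$$
The first equation gives
$$\|\mathbf u^\perp\|=O\bigl(\|\mathbf u^\perp(0)\|+E(0)R(0)^3\bigr)e^{-\kappa\tau}.$$
The second then proves the claims about $w$ and $c$.

Finally, (5) gives
$$\mathsf m(q;\mathbf s,\mathbf z)-\bar z=q\rho\bigl(\langle\mathbf e,\mathbf z\rangle+O(E\|\mathbf z\|)\bigr).$$
Substitute $q=v_{l,n}$ and use $\mathbf v_n=\bar v_n\mathbf 1+\rho w_n\mathbf e+\rho\mathbf u_n^\perp$. This yields (10) with
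$$\varepsilon=\rho^2\|\mathbf u_n^\perp\|+\|\bar y\|+ES.$$
The bounds above control the integral of each term. ∎

### B.3 Convergence and Divergence

*Proof of Theorem 3.1(a).* By Lemma B.2, it remains to show that $\mathbf z\to0$, and we may shift time so that $E(0)$ is small. By (5), the continuous function
$$\mathcal D(\mathbf z)=\bar z^2+\langle\mathbf z,\Delta(\mathbf z)\rangle$$
is positive for $\mathbf z\ne0$.

If $\mathbf s$ is constant, the bracket in (8) vanishes. Otherwise, Lemmas B.1(a) and B.3 give $\int\rho^2(w_n)_+\,dt<\infty$. In both cases
$$\tfrac12\tfrac d{dt}\|\mathbf z\|^2\le\alpha(t)\|\mathbf z\|^2-\mathcal D(\mathbf z)$$
for an integrable $\alpha\ge0$. Hence $\|\mathbf z\|$ has a finite limit and $\int\mathcal D(\mathbf z)\,dt<\infty$. The limit must be zero. ∎

*Proof of Theorem 3.1(b).* Fix a unit vector $\mathbf e^*\in\mathbb R^L$ with mean zero and distinct nonzero entries. Write $\mathbf z=a\mathbf e+\mathbf z^\perp$ with $\mathbf z^\perp\perp\mathbf e$. For a small fixed $\eta>0$, consider the conditions
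$$\|\mathbf e-\mathbf e^*\|\le\eta,\qquad a>0,\qquad \|\mathbf z^\perp\|\le\eta a. \tag{11}$$

Under (11), all $|z_l|$ and all gaps $|z_i-z_j|$, $i\ne j$, exceed a fixed positive multiple of $a$. Both softmaxes in $\Delta_l$ then concentrate on the same extreme token. So $\|\Delta(\mathbf z)\|=O(ae^{-c_1a^2})$ for some $c_1>0$.

Put $I(t)=\int_0^t(\varepsilon+e^{-c_1a^2})$. The term $-\bar z\mathbf 1$ is orthogonal to $\mathbf e$ and does not increase $\|\mathbf z^\perp\|$. By (10),
$$\tfrac d{dt}\log a=\rho^2w_n+O(\dot I),\qquad \tfrac d{dt}\|\mathbf z^\perp\|\le O(a\dot I).$$

Take inputs in a small neighborhood of
$$y_l=\rho_0e_l^*(1,w^*),\qquad z_l=Ze_l^*,$$
with $\rho_0$ so small that Lemma B.1(b) applies. As long as (11) holds and $I\le1$, we get
$$a(t)\ge c_2\,a(t')\,e^{c_0(\tau(t)-\tau(t'))}\qquad(t'\le t), \tag{12}$$
where $c_2>0$ does not depend on $\rho_0$ or $Z$. Consequently,
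$$\frac{\|\mathbf z^\perp(t)\|}{a(t)}=O\Bigl(\frac{\|\mathbf z^\perp(0)\|}{a(0)}+I(t)\Bigr),\qquad \|\mathbf e(t)-\mathbf e(0)\|=O(I(t)). \tag{13}$$

Since $w$ and $\mathbf u^\perp$ are bounded, $S=O(\rho^2)$ and $\dot\rho\ge-C\rho^3$. Thus
$$\tau(t)\ge(2C)^{-1}\log(1+2C\rho(0)^2t).$$
By (12), $a(t)\ge c_3Z(1+t)^{c_4}$, where $c_3,c_4>0$ do not depend on $Z$.

First choose $\rho_0$ and the neighborhood so that $\int\varepsilon$ is as small as we wish. Then choose $Z$ so large that $\int e^{-c_1a^2}$ is equally small. By (13), the bounds (11) and $I\le1$ are never attained, so they hold for all time. Hence $a\to\infty$, and $|z_l|\to\infty$ for every $l$. ∎

## C Proofs for a Single Head

### C.1 Walls with Holes

Let $P_a(n_1,\dots,n_k)$ be an integer form of degree $d\ge1$, with $d$ independent of $a$, such that $P_a(1,n_2,\dots,n_k)=p(a,n_2,\dots,n_k)$. Let $M_a\ge1$ be a computable integer Lipschitz constant of $P_a$ on $[-2,2]^k$ for the maximum norm.

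Fix distinct primes $p_0,\dots,p_k$ and set $m=k+1$. For $(\xi,\eta)\in\mathbb R^2$, put
$$c_j=\cos(\sqrt{p_j}\,\xi),\qquad h=\eta-\xi^3,\qquad \epsilon=\frac{|c_0|^d}{7M_a}.$$
Define
$$H=\epsilon^{2m}\bigl(c_0^2-(c_1-3c_0)^2\bigr)+h^2\prod_{j=1}^k(c_0h-c_j)^2-\Bigl(\frac{c_0\sin\eta}2\Bigr)^{2m}-P_a(c_1,\dots,c_k)^{2m}.$$
When $c_0\ne0$, put $u_0=0$ and $u_j=c_j/c_0$ for $j\ge1$. The second term of $H$ vanishes at the *test points* $\eta=\xi^3+u_j$.

**Lemma C.1.** *(a) If $a\notin\mathcal H$, then for every $\xi>0$ there is $\eta$ with $|\eta-\xi^3|\le\xi$ and $\xi^2H(\xi,\eta)\le1$.*

*(b) If $a\in\mathcal H$, there is $\delta>0$ such that $\inf_\eta H(\pi N,\eta)\ge\delta$ for arbitrarily large integers $N$.*

*Proof.* (a) If $|c_0|\le1/\xi$, take $h=0$, where $H\le c_0^2$. Otherwise all $|u_j|\le\xi$, and it suffices to find a test point where $H\le0$.

Suppose there is none. Then
$$|u_1-3|<1,\qquad |P_a(c)|<\epsilon,\qquad |c_0\sin(\xi^3+u_j)|<2\epsilon\quad(0\le j\le k).$$
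So each $\xi^3+u_j$ is within $\pi\epsilon/|c_0|$ of $\pi\mathbb Z$. Subtracting the case $j=0$ gives integers $n_j$ with
$$|u_j-\pi n_j|<2\pi\epsilon/|c_0|<1.$$
In particular $n_1=1$. Also $|c_j-\pi c_0n_j|<2\pi\epsilon<1$, so
$$|\pi c_0|^d|P_a(n)|\le\epsilon+2\pi M_a\epsilon<|\pi c_0|^d.$$
The integer $P_a(n)$ therefore vanishes. This contradicts $a\notin\mathcal H$.

(b) Let $P_a(n)=0$ with $n_1=1$. Choose $c_0^*>0$ so small that all $c_j^*=\pi n_jc_0^*$ lie in $(-1,1)$. Apply Weyl's theorem to $\pi^2N^3$ and the $\sqrt{p_j}N/2$. It gives a sequence $\xi=\pi N\to\infty$ along which $c_j\to c_j^*$ for $0\le j\le k$, and $\sin\xi^3\to0$.

Along this sequence, the first term of $H$ has a positive limit and $P_a(c)\to0$. Also
$$s:=\max_j|\sin(\xi^3+u_j)|\to0.$$
For any $\eta$, put $\mu=\min_{0\le j\le k}|h-u_j|$. Then $|\sin\eta|\le s+\mu$, so
$$\Bigl(\frac{c_0\sin\eta}2\Bigr)^{2m}\le s^{2m}+(c_0\mu)^{2m}\le s^{2m}+h^2\prod_{j=1}^k(c_0h-c_j)^2.$$
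This proves (b). ∎

For a positive integer $K_a$, define
$$G_a=E\,(\xi^2H-1)-E^3\sin^2\xi+E^{-1}\eta^2-2,\qquad E=K_ae^\xi.$$
Let $\omega=e^{2\pi i/3}$, and identify $(\xi,\eta)$ with $\tau=\xi\omega+\eta(1+3\omega)\in\mathbb C$. Then
$$\operatorname{Re}\tau=-\tfrac12(\xi+\eta),\qquad \operatorname{Im}\tau=\tfrac{\sqrt3}2(\xi+3\eta). \tag{14}$$
We consider curves that obey the steering rule
$$G_a\ge1\ \Rightarrow\ \arg\dot\tau\in(0,\tfrac\pi3),\qquad G_a\le-1\ \Rightarrow\ \arg\dot\tau\in(\tfrac{2\pi}3,\pi). \tag{15}$$
By (14), the first case gives $\dot\xi<0<\dot\eta$, and the second gives $\dot\eta<0<\dot\xi$.

**Lemma C.2.** *One can compute $K_a$ so that the following holds. Let $\tau(t)$ be a $C^1$ curve with $\tau(0)=0$, $\operatorname{Im}\tau\ge0$ and $|\tau|\to\infty$, which obeys (15) whenever $\xi\ge-\pi/2$.*

*(a) If $a\notin\mathcal H$, then $\xi(t)>-\pi/2$ for all $t$.*

*(b) If $a\in\mathcal H$, then $G_a(\tau(t))\ge1$ for all large $t$.*

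*Proof.* (a) Put $\eta_{-1}=0$ and $\eta_0=1$. For $N\ge1$, let $\eta_N$ be given by Lemma C.1(a) at $\xi=\pi N$. This sequence is increasing, and $\xi^2H-1\le0$ at every point $(\pi N,\eta_N)$ with $N\ge0$.

Consider the staircase formed, for $N\ge0$, by the segments
$$\{\xi=\pi N-\tfrac\pi2,\ \eta_{N-1}\le\eta\le\eta_N\}\quad\text{and}\quad\{|\xi-\pi N|\le\tfrac\pi2,\ \eta=\eta_N\}.$$
It lies in a region $\{\xi\ge-\pi/2,\ |\eta|\le C(2+\xi)^3\}$, with $C$ absolute. On this region, $|\eta|$, $|\xi^2H-1|$ and $|\partial_\xi(\xi^2H)|$ are bounded by a polynomial $Y(\xi)\ge1$ computable from $a$. Choose $K_a$ so that $E\ge2Y^2$ for $\xi\ge-\pi/2$. This choice does not require knowing whether $a\in\mathcal H$.

On a horizontal segment, put $x=|\xi-\pi N|$. The first two terms of $G_a$ sum to at most
$$EYx-E^3x^2/4\le Y^2/E.$$
On a vertical segment, they sum to at most $EY-E^3\le0$. Hence $G_a\le2Y^2/E-2\le-1$ on the whole staircase.

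The curve starts in the open set
$$\Omega=\bigcup_{N\ge0}\{\xi>\pi N-\tfrac\pi2,\ \eta<\eta_N\}.$$
Since $\xi+3\eta\ge0$, a first exit point would lie on the staircase. There $\dot\eta<0<\dot\xi$. But $\Omega$ is preserved by increasing $\xi$ and decreasing $\eta$, so the curve cannot exit in this direction. It therefore stays in $\Omega$.

(b) By Lemma C.1(b), $G_a\ge1$ on an entire line $\xi=\xi_*>0$. On this line $\dot\xi<0$, so $\xi(t)<\xi_*$ for all $t$. Together with $\xi+3\eta\ge0$ and $|\tau|\to\infty$, this forces $\eta\to+\infty$.

The function $H$ is bounded below. On $\{\xi\le\xi_*\}$, we therefore have $G_a\ge c\eta^2-C$ for some $c>0$. The claim follows. ∎

### C.2 Proof of Theorem 3.3

**Step 1: linear representation.** Each $G_a$ is a rational polynomial, of degree bounded independently of $a$, in the functions
$$\xi,\ \eta,\ e^{\pm\xi},\ \cos\xi,\ \sin\xi,\ \cos\eta,\ \sin\eta,\ \cos(\sqrt{p_j}\xi),\ \sqrt{p_j}\sin(\sqrt{p_j}\xi).$$
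Let $v(\xi,\eta)\in\mathbb R^n$ list all formal monomials in them up to that degree, starting with $1$.

The derivatives $\partial_\xi$ and $\partial_\eta$ send each generator to an integer affine combination of generators, and they act on disjoint sets of generators. So they act on $v$ by commuting integer matrices $R_1,R_2$. Hence
$$v=e^{\xi R_1+\eta R_2}v_0,\qquad G_a=g_a^\top v, \tag{16}$$
where $v_0$ is an integer vector and $g_a$ is rational and computable from $a$.

Solving (14) gives $\xi=\alpha_1\tau+\overline{\alpha_1\tau}$ and $\eta=\alpha_2\tau+\overline{\alpha_2\tau}$, with $\alpha_1,\alpha_2\in\mathbb Q(\omega)$. Put $R=\alpha_1R_1+\alpha_2R_2$. Then $R$ commutes with $\bar R$, and
$$\tau R+\bar\tau\bar R=\xi R_1+\eta R_2.$$

**Step 2: the head.** Let tokens be pairs $(q,k)\in\mathbb C^n\times\mathbb C^n$. The score from $(q,k)$ to $(q',k')$ is $\operatorname{Re}(q^*k')$. The value map is
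$$U=\operatorname{diag}(R^\top,R)-\Lambda I,$$
where $\Lambda$ is an integer with $|\Lambda|>7\|R\|$.

To obtain real matrices, identify $\mathbb C$ with a plane in $\mathbb R^3$ by
$$u+u'\omega\ \mapsto\ u(1,-1,0)+u'(0,1,-1).$$
This is a similarity that sends $\mathbb Q(\omega)$ onto the rational points of the plane. On the orthogonal complement of $\mathbb C^{2n}$ in $\mathbb R^{6n}$, extend the score by zero and the value map by $-\Lambda I$. The resulting $W$ and $V$ are rational and do not depend on $a$ or $L$.

Dividing $V$ by $|\Lambda|$ only rescales time. It brings $V$ within $\|R\|/|\Lambda|$ of $-I$ if $\Lambda>0$, and of $I$ if $\Lambda<0$.

**Step 3: complex time.** Let $\zeta=e^{2\pi i/L}$. Take the input
$$x_l(0)=\zeta^lz_a,\qquad z_a=(4g_a+i\sqrt3\,e_1,\ v_0)\in\mathbb Q(\omega)^{2n}.$$
Write $e^{\tau U}z_a=(q,k)$. By Step 1, $q^*k=\overline{F(\tau)}$, where
$$F(\tau)=e^{-2\Lambda\operatorname{Re}\tau}\bigl(4G_a(\tau)+i\sqrt3\bigr).$$

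For the tokens $x_l=\zeta^le^{\tau U}z_a$, the score from $l$ to $l+j$ is $\operatorname{Re}(\bar F\zeta^j)$. These tokens therefore solve (1) when $\tau(0)=0$ and
$$\dot\tau=\Phi(F(\tau)),\qquad \Phi(F)=\frac{\sum_j\zeta^je^{\operatorname{Re}(\bar F\zeta^j)}}{\sum_je^{\operatorname{Re}(\bar F\zeta^j)}}. \tag{17}$$

**Step 4: steering.** Every line through $0$ at an angle in $(\pi/L)\mathbb Z$ is a symmetry axis of the polygon $\{\zeta^j\}$. Since $L\ge3$, some vertex lies off this line. Suppose $F$ lies strictly on one side of it. In each pair of mirror vertices, the one on that side has the larger weight. So $\Phi(F)$ lies strictly on the same side.

Apply this to the real axis and to the lines at angles $\alpha$ and $\pi-\alpha$, where
$$\alpha=\lceil L/6\rceil\pi/L\in[\pi/6,\pi/3].$$
Since $\operatorname{Im}F>0$, we get $\operatorname{Im}\dot\tau>0$. Since $\arctan(\sqrt3/4)<\pi/6$, we get (15) everywhere.

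We have $|\dot\tau|\le1$, and $\operatorname{Im}\dot\tau$ has a positive lower bound on each compact set. If $\tau$ returned to a compact set at arbitrarily large times, it would spend infinite time in a bounded neighborhood of that set. This would force $\operatorname{Im}\tau\to\infty$, a contradiction. So $|\tau|\to\infty$, and Lemma C.2 applies.

**Step 5: the two outcomes.** If $a\in\mathcal H$, then eventually $\arg\dot\tau\in(0,\pi/3)$. Hence
$$\operatorname{Re}\tau\ge|\tau|/2-C.$$
If $a\notin\mathcal H$, then $\xi>-\pi/2$, and (14) gives $0\le\operatorname{Im}\tau\le-3\sqrt3\operatorname{Re}\tau+C$. Hence
$$\operatorname{Re}\tau\le-|\tau|/7+C.$$
Finally,
$$\bigl|\log\|x_l\|+\Lambda\operatorname{Re}\tau\bigr|\le\|R\|\,|\tau|+C.$$

For $\Lambda>7\|R\|$, the input converges in the first case and diverges in the second. For $\Lambda<-7\|R\|$, the outcomes are exchanged.

Steps 4 and 5 remain valid if $F$ is multiplied by any smooth positive function of $\tau$. In particular, they remain valid when $W$ is multiplied by a positive number. ∎

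### C.3 Proof of Proposition 3.4

Let $y=x_1-x_2$ and $\psi(u)=1/(1+e^{-u})$. Then
$$\dot x_l=V^\top\bigl(x_2+\psi(x_l^\top Wy)\,y\bigr).$$
So $y=e^{s(t)V^\top}y_0$, where $s(0)=0$ and
$$\dot s=\psi\bigl(x_2^\top Wy+q(s)\bigr)-\psi(x_2^\top Wy)=\alpha(t)\,q(s).$$
The function $\alpha$ is continuous and positive. It has a positive lower bound if the tokens are bounded.

Suppose $q>0$ on $[0,\infty)$. Then $s$ increases and $y$ is bounded. Since $V$ is stable, $x_2$ is bounded too. Hence $s\to\infty$, so $y\to0$, and then $x_2\to0$.

Suppose instead that $q(s_0)\le0$ for some $s_0\ge0$. Then $s(t)\le s_0$ for all $t$. By stability, $e^{-s(t)V^\top}$ is bounded, so $y$ stays away from zero. This proves the criterion.

For the equivalence, $q(s)$ has the form $c^\top e^{sR}b$ with $R=V^\top\otimes I+I\otimes V^\top$. It is positive on $[0,\infty)$ exactly when $q(0)>0$ and $q$ has no zero there.

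Conversely, take a Skolem instance. The case $c^\top b=0$ is trivial, so after a change of sign we may assume $c^\top b>0$. Choose
$$y_0=(c,b),\qquad V^\top=\operatorname{diag}(0,R)-\Lambda I,\qquad W=\begin{pmatrix}0&I\\0&0\end{pmatrix},$$
with an integer $\Lambda>\|R\|$. Then $V$ is stable and $q(s)=e^{-2\Lambda s}c^\top e^{sR}b$. ∎

## D Proofs for Positional Encoding and Normalization

### D.1 Proof of Theorem 4.2

We use (16). Put
$$R_3=(R_2-R_1)/2,\qquad R_4=R_2-3R_1.$$
Choose integers $\Lambda'>\|R_3\|+\|R_4\|$, $\Lambda=6\Lambda'+2$ and $C\ge10e^{\pi\Lambda'}$.

Tokens are $(c,k,r,r')\in\mathbb R^n\times\mathbb R^n\times\mathbb R^2$, and
$$V^\top=\operatorname{diag}(R_3^\top-\Lambda'I,\ R_4-\Lambda I,\ -1,\ -1).$$
This matrix is stable. Let $W$ multiply the $r$-coordinates of the two tokens. In the $j$-th rotary plane, for $j\le n$, take the query $(0,2c_j/\sin\theta_j)$ and the key $(k_j,0)$. In the remaining plane, take both to be zero. The score from token $l$ to token $i$ is then
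$$r_lr_i+2\sum_jc_{l,j}k_{i,j}\frac{\sin((i-l)\theta_j)}{\sin\theta_j}.$$

Take the input $x_{1,2}(0)=(Cg_a,\pm v_0,\pm1,0)$. For tokens of the form $(c,\pm k,\pm r,0)$, each self-score exceeds the other score in its row by $2(r^2+c\cdot k)$. The solution therefore keeps this form, with
$$c=Ce^{t(R_3^\top-\Lambda'I)}g_a,\qquad k=e^{s(R_4-\Lambda I)}v_0,\qquad r=e^{-s},$$
where $s(0)=0$ and $\dot s=\tanh(r^2+c\cdot k)$.

Set $\tau=s+i\sqrt3\,t/2$. By (14), $\xi=-3s-t/2$ and $\eta=s+t/2$. So (16) gives
$$\dot s=\tanh\bigl(e^{-2s}+Ce^{-\Lambda't-\Lambda s}G_a(\tau)\bigr).$$

When $\xi\ge-\pi/2$, we have $t\le\pi-6s$ and $s\le\pi/6$. The coefficient of $G_a$ is then at least $10e^{-2s}$. If moreover $|G_a|\ge1$, then $\dot s$ has the sign of $G_a$, and
$$|\dot s|\ge\tanh(9e^{-\pi/3})>1/2.$$
This is (15), so Lemma C.2 applies.

If $a\notin\mathcal H$, then $s\le(\pi-t)/6$. Hence $r\to\infty$ and both tokens diverge. If $a\in\mathcal H$, then eventually $\dot s\ge\tanh(e^{-2s})$. Hence $s\to\infty$, and $c$, $k$ and $r$ all tend to zero. ∎

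### D.2 Proof of Theorem 4.3

Take the head of Theorem 3.3 with $\Lambda>0$, and append one coordinate on which $W$ and $V$ vanish. With $x_l=\zeta^le^{\tau U}z_a$, put
$$\hat x_l=(x_l,1)/\nu,\qquad \nu^2=1+\|x_l\|^2.$$
The factor $\nu$ does not depend on $l$. The derivative of $\hat x_l$ is the tangential projection of $(\dot x_l,0)/\nu$. So the $\hat x_l$ solve the normalized model at inverse temperature $\beta>0$ when
$$\dot\tau=\Phi\bigl(\beta F(\tau)/\nu^2\bigr).$$

This is (17) with $F$ multiplied by a smooth positive function of $\tau$. By Appendix C.2, $x_l\to0$ if $a\in\mathcal H$, and then $\hat x_l\to(0,1)$ for every $l$. Otherwise $\nu\to\infty$, and
$$\langle\hat x_l,\hat x_j\rangle=\frac{1+(\nu^2-1)\cos(2\pi(l-j)/L)}{\nu^2}\longrightarrow\cos\frac{2\pi(l-j)}L.\qquad∎$$
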